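# Sharp line search accuracy thresholds for the two-term Hestenes-Stiefel method on convex quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang's two-term Hestenes-Stiefel (HS) method reduces to the linear conjugate gradient method when the objective is quadratic and the line search is exact. We determine how accurate the line search must be for the speed of that method to survive. Consider strongly convex quadratics with condition number at most $\kappa$, arbitrary strong Wolfe steps with curvature parameter $\sigma\le 1/2$, and a fixed relative reduction of the optimality gap. For every value of Zhang's parameter, the worst-case number of iterations is $O(\sqrt\kappa)$ if and only if $\sigma=O(1/\kappa)$. It is $\kappa^{1/2+o(1)}$ when $\sigma=o(\ln\kappa/\kappa)$. Once $\sigma$ exceeds a constant multiple of $\ln\kappa/\kappa$, it is of order $\kappa$, as for steepest descent, even in three variables. In contrast, the two-term Fletcher-Reeves method keeps the order $\sqrt\kappa$ for $\sigma$ up to a constant multiple of $\kappa^{-1/2}$.

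**Mathematical subject classification:** 90C30, 65K05, 90C60.

**Key words:** HS method, inexact line search, iteration complexity, lower bound.

## 1 Introduction

Let $f:R^n\to R$ be a smooth function with gradient $g$. Conjugate gradient methods minimize $f$ by the iteration
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0. \tag{1.1}$$
The stepsize is commonly required to satisfy the strong Wolfe conditions
$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k,\qquad |g_{k+1}^Td_k|\le\sigma|g_k^Td_k|. \tag{1.2}$$
Write $y_{k-1}=g_k-g_{k-1}$. The Hestenes-Stiefel (HS) method [6] takes $d_k=-g_k+\beta_k^{HS}d_{k-1}$ with $\beta_k^{HS}=g_k^Ty_{k-1}/d_{k-1}^Ty_{k-1}$. To guarantee descent after an inexact line search, Zhang [12] proposed the two-term HS direction
$$d_k=-\theta_kg_k+\beta_k^{HS}d_{k-1},\qquad \theta_k=1+\beta_k^{HS}\frac{g_k^Td_{k-1}}{\|g_k\|^2}-\rho\frac{g_k^Td_{k-1}}{d_{k-1}^Ty_{k-1}}, \tag{1.3}$$
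with $\rho\in[0,1]$. Its convergence for strongly convex functions is proved in [12, Theorem 3.4 and Corollary 3.5]. The same paper gives two-term versions of the Polak-Ribière-Polyak (PRP), Liu-Storey (LS) and Fletcher-Reeves (FR) methods.

On a quadratic with condition number $\kappa$, all these methods coincide under exact line search. They then reduce the error by a fixed factor in $O(\sqrt\kappa)$ iterations, whereas steepest descent may need order $\kappa$. Since (1.3) is designed for inexact line searches, it is natural to ask for which $\sigma$ the convergence theorem of [12] can be improved to a bound of order $\sqrt\kappa$.

Several related facts are known. Crowder and Wolfe [2] and Powell [9] showed that a wrong initial direction can replace finite termination on a quadratic by linear convergence. Lenard [8] gave conditions on line search errors that preserve $n$-step quadratic convergence of restarted methods. For general smooth strongly convex functions and exact searches, Das Gupta et al. [3] computed examples on which a few PRP or FR steps do no better than steepest descent. Kuruzov et al. [7] proved a lower bound of order $\kappa$ on that class for the plane search form of the method. We know of no earlier result that determines, in terms of $\kappa$, the line search accuracy that an HS type method needs on quadratics from the standard start.

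In this paper, we show that for a fixed error reduction the answer is governed by $\sigma\kappa$, whatever the value of $\rho$. The order $\sqrt\kappa$ is guaranteed exactly when $\sigma\kappa$ is bounded. The whole advantage over steepest descent can be lost when $\sigma\kappa$ reaches a multiple of $\ln\kappa$, and this order is also best possible. The cause is the term $g_k^Tg_{k-1}$ in $\beta_k^{HS}$, which magnifies a line search error by the factor $\|g_{k-1}\|^2/\|g_k\|^2$. All results assume exact arithmetic, and the worst case is taken over all stepsizes allowed by (1.2).

Section 2 rewrites the method in a normalized form. Section 3 proves the upper bound, and Section 4 gives two examples and the resulting thresholds. Section 5 treats other conjugate gradient methods.

## 2 A normalized form of the algorithm

The iterates are unaffected by multiplying $f$ by a positive constant, and the method commutes with translations. We therefore work in the following setting.

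**Assumption A.**

(i) $f(x)=\frac12x^TAx$, where $A$ is symmetric with eigenvalues in $[1,\kappa]$.

(ii) The stepsizes satisfy (1.2) with $0<\sigma\le\frac12$ and $0<\delta\le\frac14$.

**Algorithm 2.1** (two-term HS method [12]). Choose $x_0$ and $\rho$. While $g_k\neq0$, iterate (1.1) with $d_k$ given by (1.3) for $k\ge1$.

We allow $\rho\in[0,2]$, since the larger range will be useful in Section 5. Write $\|x\|_A^2=x^TAx$. For a descent direction $d_k$, put
$$\ell_k=\frac{g_{k+1}^Td_k}{g_k^Td_k},\qquad p_k=\frac{d_k}{-g_k^Td_k},\qquad w_k=\frac1{\|g_k\|^2},\qquad F_k=2f(x_k), \tag{2.1}$$
and define $h_k$ by $x_{k+1}=x_k+h_kp_k$. Then
$$g_k^Tp_k=-1,\quad g_{k+1}^Tp_k=-\ell_k,\quad h_k\|p_k\|_A^2=1-\ell_k,\quad F_k-F_{k+1}=(1+\ell_k)h_k. \tag{2.2}$$
Thus the step is $1-\ell_k$ times the exact step. The first condition in (1.2) reads $\delta\le(1+\ell_k)/2$. Under Assumption A, (1.2) is therefore equivalent to $|\ell_k|\le\sigma$.

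For $0<\varepsilon<1$, let $N(\kappa,\sigma,\varepsilon)$ be the supremum of the first index $k$ with $F_k\le\varepsilon F_0$. The supremum is over all dimensions, matrices, starting points and stepsizes satisfying Assumption A. We set
$$\Lambda=1+\ln(1/\varepsilon).$$
Unless stated otherwise, $c$ and $C$ denote positive absolute constants, and $a\asymp b$ means $cb\le a\le Cb$. No constant depends on $\rho$.

**Lemma 2.1.** *Let Assumption A hold. Algorithm 2.1 generates descent directions, $p_0=-w_0g_0$, and for $k\ge1$,*
$$p_k=\tau_kp_{k-1}-(1-\tau_k\ell_{k-1})w_kg_k, \tag{2.3}$$
*where*
$$\tau_k=\frac{t_k}{1-(1-\rho)\ell_{k-1}},\qquad t_k=w_kg_k^Ty_{k-1}=1-w_kg_{k-1}^Tg_k. \tag{2.4}$$
*Moreover, $w_0g_0^Tg_1=\ell_0$, and for $k\ge1$,*
$$p_k^Ty_{k-1}=\ell_{k-1}\tau_k(t_k-\rho), \tag{2.5}$$
$$(1-\tau_k\ell_{k-1})w_kg_k^Tg_{k+1}=\ell_k-\tau_k\ell_{k-1}+\ell_{k-1}\tau_k^2(t_k-\rho)\frac{h_k}{h_{k-1}}, \tag{2.6}$$
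$$t_k^2\|g_k\|^2\le\|y_{k-1}\|^2\le(1-\ell_{k-1})\kappa h_{k-1}. \tag{2.7}$$

**Proof.** The statements for $k=0$ are immediate. Let $k\ge1$ and write $\ell=\ell_{k-1}$. Since $p_{k-1}^Ty_{k-1}=1-\ell$, formula (1.3) becomes
$$(1-\ell)d_k=-\big(1-(1-\rho)\ell\big)g_k+(g_k^Ty_{k-1})(p_{k-1}+\ell w_kg_k).$$
The last vector is orthogonal to $g_k$. Hence $g_k^Td_k<0$, and normalization gives (2.3) and (2.4).

Multiplying (2.3) by $y_{k-1}$ gives $\tau_k(1-\ell)-(1-\tau_k\ell)t_k$, which equals the right side of (2.5) by (2.4). To obtain (2.6), multiply (2.3) by $g_{k+1}$ and use
$$g_{k+1}^Tp_{k-1}=-\ell+h_kp_k^TAp_{k-1}=-\ell+\frac{h_k}{h_{k-1}}p_k^Ty_{k-1}.$$
Finally, (2.7) follows from the Cauchy-Schwarz inequality, $\|Ap\|^2\le\kappa\|p\|_A^2$ and (2.2). ∎

We also need the quantities
$$S_k=\|p_k\|^2,\qquad Z_k=F_kS_k,\qquad E_k=Z_k+x_k^Tp_k.$$
Since the eigenvalues of $A$ are at least one,
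$$|Z_k-E_k|\le\sqrt{Z_k},\qquad w_kF_k\le1,\qquad h_kS_k\le1-\ell_k. \tag{2.8}$$
For the linear conjugate gradient method, $E_k=0$. This is a form of an error identity of Hestenes and Stiefel [6, Section 6]. The idea of deriving such identities from local relations alone appears in [11]. The next lemma describes how $E_k$ moves away from zero.

**Lemma 2.2.** *Let (2.2) and (2.3) hold with $p_0=-w_0g_0$ and arbitrary numbers $\tau_k$. Then $E_0=0$ and, with $\tau=\tau_k$ and $\ell=\ell_{k-1}$,*
$$S_k=\tau^2S_{k-1}+(1-\tau^2\ell^2)w_k, \tag{2.9}$$
$$E_k=\tau\big[E_{k-1}+(\tau-1)F_kS_{k-1}-\ell h_{k-1}S_{k-1}+\ell(1-\tau\ell)w_kF_k\big]. \tag{2.10}$$

**Proof.** We have $E_0=F_0w_0-w_0F_0=0$. Taking squared norms in (2.3) gives (2.9). By (2.2),
$$x_k^Tp_{k-1}=E_{k-1}-F_{k-1}S_{k-1}+h_{k-1}S_{k-1}=E_{k-1}-F_kS_{k-1}-\ell h_{k-1}S_{k-1}.$$
Substitute this into $x_k^Tp_k=\tau x_k^Tp_{k-1}-(1-\tau\ell)w_kF_k$ and add $F_k$ times (2.9). ∎

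## 3 Convergence properties

We begin with a bound that holds for every $\sigma\le\frac12$.

**Lemma 3.1.** *Let Assumption A hold. If $k=0$ or $\sigma|t_k|\le1$, then Algorithm 2.1 satisfies*
$$\|g_k\|^2\le72\kappa h_k. \tag{3.1}$$
*Moreover, $N(\kappa,\sigma,\varepsilon)\le C\kappa\Lambda$.*

**Proof.** We have $|\tau_k|\le2|t_k|$. By (2.2) and (2.7), $|t_k|\,\|p_{k-1}\|_A\le\frac32\sqrt{\kappa w_k}$. If $\sigma|t_k|\le1$, then (2.3) gives $\|p_k\|_A\le6\sqrt{\kappa w_k}$. This also holds for $k=0$, and (3.1) follows from (2.2).

If $\sigma|t_k|>1$, then (2.7) gives $\|g_k\|^2\le\kappa h_{k-1}$. In both cases, for $k\ge1$,
$$F_{k-1}-F_{k+1}\ge\frac{h_{k-1}+h_k}2\ge\frac{\|g_k\|^2}{144\kappa}\ge\frac{F_{k+1}}{144\kappa}.$$
This proves the last assertion. ∎

The order $\sqrt\kappa$ survives if the total deviation of the $\tau_k$ from one is bounded.

**Lemma 3.2.** *Let Assumption A and the hypotheses of Lemma 2.2 hold. Suppose that $F_k>\varepsilon F_0$ and $\|g_k\|^2\le D\kappa h_k$ for $0\le k<N$, and that $|\tau_k\ell_{k-1}|\le\frac12$ for $1\le k<N$. Then*
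$$N\le4\sqrt{D\kappa}\,e^{2\Gamma}\Lambda,\qquad\text{where}\quad\Gamma=\sum_{k=1}^{N-1}\big(|\tau_k-1|+\sigma\big).$$

**Proof.** Put $\nu_k=|\tau_k-1|$. From (2.8) we get $Z_k\le2|E_k|+1$. Then (2.10) and (2.8) give
$$1+|E_k|\le(1+\nu_k)(1+2\nu_k+3\sigma)(1+|E_{k-1}|).$$
Hence $Z_k\le\bar Z:=2e^{3\Gamma}$ for $k<N$.

Let $a_k=1-F_{k+1}/F_k$. Then $\sum_{k<N}a_k\le1+\ln(F_0/F_{N-1})\le\Lambda$. By (2.9), for $1\le k<N$,
$$\tfrac34w_kF_k\le Z_k-\tau_k^2(1-a_{k-1})Z_{k-1}\le Z_k-Z_{k-1}+(2\nu_k+a_{k-1})\bar Z.$$
Since $w_0F_0=Z_0$, summation yields $\sum_{k<N}w_kF_k\le\frac43\bar Z(1+2\Gamma+\Lambda)$.

Finally, $1\le D\kappa w_kh_k\le2D\kappa\,a_k\,w_kF_k$. Taking square roots, summing and using the Cauchy-Schwarz inequality, we obtain
$$N^2\le\tfrac83D\kappa\Lambda\bar Z(1+2\Gamma+\Lambda)\le16D\kappa\Lambda^2e^{4\Gamma}.\qquad∎$$

It remains to estimate $\Gamma$. The point is that a large magnification of a line search error requires a large decrease of $f$.

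**Lemma 3.3.** *Let Assumption A hold and put $M=\sigma\kappa/\varepsilon$. There is an absolute constant $c_0>0$ with the following property. If $\sigma(1+M)^3\le c_0$ and Algorithm 2.1 has $F_k>\varepsilon F_0$ for $k<N$, then the hypotheses of Lemma 3.2 hold with $D=72$ and $\Gamma\le CM$.*

**Proof.** Scale $x_0$ so that $F_0=1$. Then $\sum h_k\le2$, and $w_k\le1/\varepsilon$ for $k<N$. Put $G_0=0$ and $G_k=|g_{k-1}^Tg_k|$, so that $|t_k-1|=w_kG_k$.

Let $K\ge2$ be a constant to be chosen, and set $c_0=K^{-3}$ and $T=K(1+M)$. Then $\sigma T^3\le1$ and $\sigma T\le\frac14$. The constants $C$ and $C_1$ below do not depend on $K$.

We show by induction that $|t_j|\le T$ for $1\le j<N$. Suppose this holds for $1\le j\le k$, where $k\ge0$ and $k+1<N$. For these $j$ we have $|\tau_j\ell_{j-1}|\le\frac12$ and (3.1). Hence (2.6) gives
$$G_{j+1}\le C\sigma(1+|t_j|)\|g_j\|^2\Big(1+t_j^2\frac{h_j}{h_{j-1}}\Big). \tag{3.2}$$
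Also $G_1\le\sigma\|g_0\|^2\le72\sigma\kappa h_0$. Using (3.1) and (2.7) in (3.2), we first obtain the rough estimate
$$G_{j+1}\le C\sigma T\kappa h_j,\qquad0\le j\le k.$$
Now use $1+|t_j|\le2+w_jG_j$. Together with (3.1), (2.7) and the rough estimate, it gives
$$(1+|t_j|)\|g_j\|^2\le144\kappa h_j+G_j,$$
$$(1+|t_j|)t_j^2\|g_j\|^2\le3\kappa h_{j-1}+T^2G_j\le C\kappa h_{j-1}.$$
Substitution in (3.2) yields
$$G_{j+1}\le C_1\sigma(\kappa h_j+G_j),\qquad0\le j\le k.$$
Choose $K=\max\{2,4C_1\}$, so that $C_1\sigma\le\frac12$. Summing, we get $\sum_{j\le k+1}G_j\le4C_1\sigma\kappa$, and therefore
$$\sum_{j=1}^{k+1}|t_j-1|\le4C_1M. \tag{3.3}$$
In particular $|t_{k+1}|\le T$, which completes the induction.

By (2.4), $|\tau_k-1|\le2|t_k-1|+2\sigma$. By (3.1), $\varepsilon<\|g_k\|^2\le72\kappa h_k$ for $k<N$, so $\sigma N\le144M$. These inequalities and (3.3) give $\Gamma\le CM$. ∎

**Theorem 3.4.** *Under Assumption A, Algorithm 2.1 satisfies*
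$$N(\kappa,\sigma,\varepsilon)\le C\Lambda\min\big\{\kappa,\ \sqrt\kappa\,e^{C\sigma\kappa/\varepsilon}\big\}.$$

**Proof.** The first bound is Lemma 3.1. If $\sigma(1+M)^3\le c_0$, the second follows from Lemmas 3.2 and 3.3. Otherwise, $\sigma\le M/\kappa$ implies $\kappa\le(1+M)^4/c_0$. Then $\kappa\le C\sqrt\kappa\,e^{2M}$, and the second bound follows from the first. ∎

## 4 Lower bounds

In the first example, a small error makes $g_k^Ty_{k-1}$ vanish, so that the method restarts. We arrange for this to recur periodically. Cycles of this kind are known for explicitly restarted conjugate gradients from the work of Forsythe [4]. Here the spectrum is chosen so that an error of order $m^{-2}$ causes a restart every $m$ steps.

**Theorem 4.1.** *There is an absolute constant $C$ such that, whenever $C/\kappa\le\sigma\le\frac12$, Algorithm 2.1 has a run satisfying Assumption A, in dimension $O(\sigma^{-1/2})$, with*
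$$F_k\ge F_0\exp\Big(-\frac C{\sigma\kappa}-\frac{Ck}{\sqrt\sigma\,\kappa}\Big)>0\qquad\text{for all }k.$$

**Proof.** *Step 1: nodes and weights.* Let $J$ be a large even integer and write $\xi_j=\sin^2(j\pi/2J)$, also for fractional $j$. The formula
$$W\big(\sin^2(\phi/2)\big)=\frac{\sin\phi\,\sin J\phi}{2J}$$
defines a polynomial of degree $J+1$ with zeros $\xi_0,\xi_1,\dots,\xi_J$. We have $|W'|=2$ at $0$ and $1$, and $|W'|=1$ at the other zeros. For $0<z\le J^2$, let
$$\Omega(\xi)=W(\xi)(\xi-\xi_{1/3})(\xi-\xi_{2/3})(\xi-1-z/J^2).$$
Let $X$ be the set of zeros of $\Omega$ other than $\xi_{J/2}=\frac12$, and put $m=J+2$. Then $X\subset[0,2]$ has $m+1$ elements and $\deg\Omega=m+2$.

For $\xi\in X$, set $\omega_\xi=1/|\Omega'(\xi)|$. We have $\xi_j\asymp j^2/J^2$ and $W(\xi_{1/3})\asymp W(\xi_{2/3})\asymp J^{-2}$. Also $|W(1+\Delta)|\ge2\Delta$ for $\Delta>0$, because all zeros of $W$ lie in $[0,1]$. The weights therefore have the following sizes.

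| node $\xi$ | weight $\omega_\xi$ |
|---|---|
| $0,\ \xi_{1/3},\ \xi_{2/3}$ | $\asymp J^4$ |
| $\xi_j$, $1\le j<J/2$ | $\asymp J^4/j^4$ |
| $\xi_{J-j}$, $0\le j<J/2$ | $\asymp J^2/(z+j^2)$ |
| $1+z/J^2$ | $\le CJ^2/z$ |

Let $H_-$ and $H_+$ be the sums of $\omega_\xi\,\xi\,|\xi-\frac12|$ over the nodes $\xi<\frac12$ and $\xi>\frac12$, respectively. The table gives
$$H_-\asymp J^2,\qquad \frac{cJ^2}z\le H_+\le CJ^2\sum_{j\ge0}\frac1{z+j^2}.$$
Hence there is an absolute constant $z_0>1$ such that, for $J^2\ge z_0$, we have $H_+\ge2H_-$ at $z=1/z_0$ and $H_+\le H_-/2$ at $z=z_0$. For $z\in[1/z_0,z_0]$, the table also gives
$$\sum\omega_\xi\asymp\omega_0\asymp J^4,\qquad\sum\xi\,\omega_\xi\le CJ^2. \tag{4.1}$$

*Step 2: the problem.* Let $\mu=2/(\kappa-1)$ and suppose that $\mu J^2$ is smaller than a suitable absolute constant. Index the coordinates by $X$ and define
$$A=\operatorname{diag}(\mu+\xi),\qquad U=\operatorname{diag}(\operatorname{sign}\Omega'(\xi)),\qquad v=U\big(\sqrt{\omega_\xi}\big)_{\xi\in X}.$$
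With $\zeta=\mu+\frac12$, start from the point $x_0$ whose gradient is $g_0=U(A-\zeta I)v$. The matrix $A/\mu$ satisfies Assumption A, and this scaling does not change the iterates.

Put $\nu=v^Tv/v^TA^{-1}v$ and $u=(A-\nu I)v$. By (4.1), $\mu\le\nu\le C\mu$. Thus
$$u^T(A-\zeta I)v=H_+-H_-+O(\mu J^4).$$
The left side is continuous in $z$ and has opposite signs at $1/z_0$ and $z_0$. We fix $z$ so that it vanishes. Equivalently,
$$u^Tu=(\zeta-\nu)\,u^Tv. \tag{4.2}$$

*Step 3: one cycle.* Take $\ell_0=\dots=\ell_{m-2}=0$. Then $d_0,\dots,d_{m-1}$ are the linear conjugate gradient directions. Let $x^+$ be the exact minimizer along $d_{m-1}$, and put $g^+=Ax^+$ and $y^+=g^+-g_{m-1}$. The $m+1$ eigenvalues are distinct and $g_0$ has no zero component. Hence $g^+$ spans the orthogonal complement of $\mathcal K=\operatorname{span}\{g_0,\dots,A^{m-1}g_0\}$. For $0\le j<m$,
$$v^TA^jg_0=\sum_{\Omega(\xi)=0}\frac{(\mu+\xi)^j(\xi-\frac12)}{\Omega'(\xi)}=0,$$
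because the sum is a divided difference of order $m+1$ of a polynomial of degree at most $m$. So $g^+$ is parallel to $v$.

The linear method would terminate one step after $x^+$. Its last direction is therefore parallel to $A^{-1}v$, which implies $d_{m-1}\in\operatorname{span}\{v,A^{-1}v\}$. Since $v^Td_{m-1}=0$, the vector $d_{m-1}$ is parallel to $v-\nu A^{-1}v$. Thus $y^+$ is parallel to $u$. Moreover $(g^+)^Ty^+=\|g^+\|^2$.

Now choose
$$\ell_{m-1}=\frac{\|g^+\|^2}{\|y^+\|^2}=\frac{(u^Tv)^2}{u^Tu\;v^Tv}=\frac{u^Tv}{(\zeta-\nu)\,v^Tv}\le\frac C{J^2}, \tag{4.3}$$
where we used (4.2) and (4.1). Then $g_m=g^+-\ell_{m-1}y^+$ is the component of $g^+$ orthogonal to $u$. In particular $t_m=0$ and $p_m=-w_mg_m$, so the method restarts. By (4.2), $g_m$ is a nonzero multiple of
$$v-\frac u{\zeta-\nu}=-\frac{Ug_0}{\zeta-\nu}.$$
Hence $x_m=rUx_0$ for some $r\ne0$. Since $U$ is orthogonal and commutes with $A$, repeating the same errors gives $F_{jm}=r^{2j}F_0$ for all $j$.

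*Step 4: the progress in a cycle.* We have $x_0-x^+\in\mathcal K$. Therefore $x^+$ is the $A$-orthogonal projection of $x_0$ on the line through $A^{-1}v$. As $f(x_m)\ge f(x^+)$, the number $1-r^2$ is at most the squared sine of the $A$-angle between $x_0$ and $A^{-1}v$.

For each of these two vectors, the squared tangent of its $A$-angle with the coordinate axis $\xi=0$ is at most
$$\frac{9\mu}{\omega_0}\sum_{\xi\ne0}\frac{\omega_\xi}{\mu+\xi}\le\frac{C\mu}{\xi_{1/3}}\le C\mu J^2.$$
Consequently $1-r^2\le C\mu J^2$.

Finally, take $J\asymp\sigma^{-1/2}$ large enough that (4.3) is at most $\sigma$. Then $\mu J^2\le C/(\sigma\kappa)$, which is as small as required if the constant in the hypothesis is large. The result follows from $F_k\ge r^{2(1+k/m)}F_0$. ∎

The second example uses the errors to enlarge $\beta_k^{HS}$. One stiff coordinate makes the gradient alternately large and small. In the other two coordinates, the direction becomes nearly orthogonal to the gradient. Powell [10] showed that such a state persists for the FR method in two variables, and observed that the PRP formula escapes from it. The third coordinate prevents this escape.

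**Theorem 4.2.** *For every $q\in(0,1)$ there is a constant $C_q$ with the following property. If $\kappa\ge C_q$ and $C_q\ln\kappa/\kappa\le\sigma\le\frac12$, then Algorithm 2.1 has a run in $R^3$ satisfying Assumption A with*
$$F_k\ge qF_0\,e^{-C_qk/\kappa}>0\qquad\text{for all }k.$$
*Only finitely many line searches in this run are inexact.*

**Proof.** We may assume $q\ge\frac12$. Put $\eta=(1-q)/4$, and define $\lambda>1$ by $\big(\frac{\lambda-1}{\lambda+1}\big)^2=q+2\eta$. Let
$$A=\operatorname{diag}(1,\lambda,\kappa),\qquad g_0=\big(1,\,1,\,\sqrt{(1+\lambda)/\kappa}\,\big)^T,\qquad M=K\ln\kappa,\qquad s=M/\kappa.$$
We take $\ell_k=0$ for even $k$ and $\ell_k=-s$ for odd $k$, until the first even index $\bar k\ge2$ with $S_{\bar k}>\vartheta\kappa$. For $k\ge\bar k$ we take $\ell_k=0$.

The large constant $K$ and the small constant $\vartheta\le\frac18$ will depend only on $q$. In this proof, the constants implied by $O$ and $\asymp$ depend on $\lambda$ but not on $K$ or $\vartheta$. The symbol $o(1)$ refers to $\kappa\to\infty$, uniformly in $k$ and $\rho$.

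Let $B=\operatorname{diag}(1,\lambda)$. Denote by $\gamma_k$ and $P_k$ the first two components of $g_k$ and $p_k$, and put
$$v_k=\sqrt\kappa\,p_{k,3}/\|P_k\|_B.$$
For large $\kappa$ we have $1\le F_0\le3$, so $\|\gamma_k\|^2\le\lambda F_k\le3\lambda$. Also
$$S_k\le\|p_k\|_A^2=(1+v_k^2)\|P_k\|_B^2\le\lambda(1+v_k^2)S_k. \tag{4.4}$$

*Step 1: the evolution of $v_k$.* Let $\phi_k$ be the $B$-angle between $P_k$ and $P_{k+1}$. Dividing $p_{k+1}^TAp_k$ by $\|P_k\|_B\|P_{k+1}\|_B$ and using (2.5) and (2.2), we get
$$\cos\phi_k+v_kv_{k+1}=\frac{\ell_k(t_{k+1}-\rho)}{1-\ell_k}(1+v_k^2)\frac{\tau_{k+1}\|P_k\|_B}{\|P_{k+1}\|_B}.$$
Suppose that $v_k$, $w_{k+1}$ and $\tau_{k+1}\ell_k$ are $O(1)$, that $\tau_{k+1}>0$, and that $\tau_{k+1}^2S_k\to\infty$. Then (2.3) gives $P_{k+1}=\tau_{k+1}P_k+O(1)$. By (4.4), $P_{k+1}\ne0$ and
$$v_kv_{k+1}=-1+O\Big(\frac1{\tau_{k+1}^2S_k}+|\ell_k|(1+|t_{k+1}|)\Big). \tag{4.5}$$

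*Step 2: the first two iterations.* Since $\ell_0=0$, we have $\tau_1=1$. Direct substitution in (2.2) and (2.3) gives, as $\kappa\to\infty$,
$$g_{1,3}\sim-\sqrt{\frac\kappa{1+\lambda}},\qquad P_0,P_1\to-\tfrac12(1,1)^T,\qquad v_0=-1,\quad v_1\to1,\qquad h_0,h_1\to\frac2{1+\lambda}.$$
Hence $\gamma_2\to\frac{\lambda-1}{\lambda+1}(1,-1)^T$ and $F_2\ge(q+2\eta-o(1))F_0$.

By (2.6), $g_1^Tg_2=-s\|g_1\|^2$. It follows that $g_{2,3}=O(M/\sqrt\kappa)$ and $\tau_2\asymp t_2\asymp M$. Then (2.9) gives $S_2\asymp M^2$, and (4.5) gives $v_2\to-1$.

Write $R_k=\kappa/S_k$. For large $\kappa$, the following conditions therefore hold at $k=2$:
$$\big|\ln|v_k|\big|\le1,\quad F_k\ge\tfrac12,\quad|g_{k,3}|\le1,\quad1\le t_k\le\sqrt{R_k},\quad S_2\le S_k\le2\vartheta\kappa. \tag{4.6}$$

*Step 3: a pair of iterations.* Let (4.6) hold at an even $k$, with $\ell_{k-1}=-s$ and $\ell_k=0$. Put $R=R_k$. Then $R\ge1/(2\vartheta)$ is large, while $sR=M/S_k=o(1)$.

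By (4.4), $h_k\asymp1/S_k$, and so
$$y_{k,3}^2=\kappa h_k\frac{v_k^2}{1+v_k^2}\asymp R.$$
Thus $\|g_{k+1}\|^2\asymp g_{k+1,3}^2\asymp R$. From (2.6) and (2.7),
$$|g_k^Tg_{k+1}|=O\big(st_k(\|g_k\|^2+\kappa h_k)\big)=O(sR^{3/2}).$$
Therefore
$$\tau_{k+1}=t_{k+1}=1+O(s\sqrt R),\qquad S_{k+1}=(1+o(1))S_k, \tag{4.7}$$
and (4.5) gives $v_kv_{k+1}=-1+O(1/S_k)$.

Now let $\ell_{k+1}=-s$. By (2.2) and (2.8), $F_k-F_{k+2}=O(1/S_k)$, so $F_{k+2}\ge\frac14$. By (2.6),
$$g_{k+1}^Tg_{k+2}=-s\|g_{k+1}\|^2=o(1).$$
The first two components of both gradients are bounded. Hence $g_{k+2,3}=O(R^{-1/2})$ and $\|g_{k+2}\|\asymp1$. It follows that
$$t_{k+2}-1\asymp sR,\qquad\tau_{k+2}=(1+O(s))\,t_{k+2}.$$
For small $\vartheta$, the gain of order $sR$ dominates the errors $O(s\sqrt R)$ and $O(s)$. Thus $\tau_{k+1}\tau_{k+2}\ge1+c_1sR$. Using (2.9) and (4.5), we conclude that
$$|g_{k+2,3}|\le1,\qquad1\le t_{k+2}\le2,\qquad S_k+c_1M\le S_{k+2}\le2S_k, \tag{4.8}$$
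$$F_k-F_{k+2}+\big|\ln|v_{k+2}/v_k|\big|\le C_2\big(1/S_k+s\big). \tag{4.9}$$
Here $c_1,C_2>0$ depend only on $\lambda$.

*Step 4: induction.* Suppose that (4.6) and $S_j\le\vartheta\kappa$ hold at $j=2,4,\dots,k$. By (4.8), $S_{2+2i}\ge S_2+ic_1M$ at these indices. In particular $i\le\vartheta/(c_1s)\le\kappa$. Hence
$$\sum_{j=2,4,\dots,k}\Big(\frac1{S_j}+s\Big)\le\frac1{S_2}+s+\frac{1+\ln\kappa}{c_1M}+\frac\vartheta{c_1}=\frac{1/K+\vartheta}{c_1}+o(1).$$
Fix $\vartheta$ and $K$ so that this is less than $\eta/C_2$ for large $\kappa$. Summing (4.9) gives
$$F_{k+2}\ge(q+\eta-o(1))F_0,\qquad\big|\ln|v_{k+2}|\big|\le\eta+o(1).$$
Together with (4.8) and $R_{k+2}\ge4$, this proves (4.6) at $k+2$.

Since $S_k$ grows by at least $c_1M$ in each pair of iterations, $\bar k$ is finite, and (4.6) holds at $\bar k$. Put $b=\bar k+1$. The first half of Step 3 applies at $\bar k$ and gives
$$F_b\ge(q+\eta-o(1))F_0,\qquad Z_b\ge\vartheta\kappa/3.$$

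*Step 5: exact line searches do not restore the speed.* For $k\ge b$ we have $\ell_{k-1}=\ell_k=0$. Hence (2.6) gives $\tau_{k+1}=1$, and (2.10) shows that $E_k$ keeps the value
$$E=E_b\ge Z_b-\sqrt{Z_b}>0.$$
The run cannot terminate, because $x_{k+1}=0$ would give $x_k=-h_kp_k$ and $h_k=F_k$, and so $E_k=0$.

By (2.8), for all $k\ge b$,
$$Z_k\ge E-\sqrt E\ge(1-o(1))Z_b\ge\vartheta\kappa/4.$$
By (2.9) and (2.8), $S_{k-1}/S_k=1-w_k/S_k\ge1-1/Z_k$ for $k>b$. Therefore
$$F_k=\frac{Z_k}{S_k}\ge(1-o(1))F_b\Big(1-\frac4{\vartheta\kappa}\Big)^{k-b},\qquad k\ge b.$$
For $k<b$ we have $F_k\ge F_b$. Taking $C_q\ge\max\{K,8/\vartheta\}$ sufficiently large proves the theorem. ∎

We now combine the three theorems.

**Corollary 4.3.** *Fix $\varepsilon\in(0,1)$ and $\rho\in[0,2]$. Let $\kappa\to\infty$ with $\sigma=\sigma(\kappa)\in(0,\frac12]$, and write $N=N(\kappa,\sigma,\varepsilon)$.*

*(i) $N=O(\sqrt\kappa)$ if and only if $\sigma=O(1/\kappa)$.*

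*(ii) If $\sigma=o(\ln\kappa/\kappa)$, then $N=\kappa^{1/2+o(1)}$.*

*(iii) There is a constant $C_\varepsilon$ such that $N=\Theta(\kappa)$ if $\sigma\ge C_\varepsilon\ln\kappa/\kappa$. This remains true when the dimension is restricted to three.*

**Proof.** All upper bounds follow from Theorem 3.4. If $\sigma\kappa\to\infty$ along a sequence, Theorem 4.1 gives $N/\sqrt\kappa\ge c\sqrt{\sigma\kappa}\,\ln(1/\varepsilon)$ eventually along it. This proves (i).

Exact steps are admissible. For them, the largest possible value of $F_k/F_0$ is $T_k\big(\frac{\kappa+1}{\kappa-1}\big)^{-2}$, where $T_k$ is the Chebyshev polynomial [5]. Thus $N=\Omega(\sqrt\kappa)$, which proves (ii). For (iii), apply Theorem 4.2 with $q=\sqrt\varepsilon$. ∎

## 5 Applications

We now turn to some other methods considered in [12].

**Remark 5.1.** The two-term LS method [12, Algorithm 4.3] has the direction
$$d_k=-(1+\rho\ell_{k-1})g_k+(g_k^Ty_{k-1})(p_{k-1}+\ell_{k-1}w_kg_k).$$
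After normalization, this is (2.3)–(2.4) with $\rho$ replaced by $1+\rho$. Hence all the results above hold for it when $\rho\in[0,1]$. In particular, Algorithm 2.1 with $\rho=1$, the choice preferred in the experiments of [12], has the same normalized directions as Cheng's two-term PRP method [1].

**Remark 5.2.** In both examples $\beta_k^{HS}\ge0$ for all $k$. Theorems 4.1 and 4.2 therefore hold for the two-term HS+ method [12, Algorithm 3.2].

The same estimates apply to the standard HS method and to the standard LS method, in which $\beta_k=-g_k^Ty_{k-1}/g_{k-1}^Td_{k-1}$. A restriction is needed in the upper bound, since these methods need not generate descent directions.

**Theorem 5.1.** *Theorems 4.1 and 4.2 hold for the standard HS and LS methods. If Assumption A holds and $\sigma(1+\sigma\kappa/\varepsilon)^3\le c$, then these methods generate descent directions until $F_k\le\varepsilon F_0$, and this takes at most $C\Lambda\sqrt\kappa\,e^{C\sigma\kappa/\varepsilon}$ iterations.*

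**Proof.** Let $\rho_k=t_k$ for HS and $\rho_k=1+t_k$ for LS. Suppose that $\sigma(1+|t_k|)\le\frac12$. Direct substitution shows that $d_k$ is a descent direction and that (2.3)–(2.7) hold with $\rho_k$ in place of $\rho$. Moreover,
$$|\tau_k|\le2|t_k|,\qquad|t_k-\rho_k|\le1,\qquad|\tau_k-1|\le3|t_k-1|+2\sigma.$$
These bounds suffice for the proofs of (3.1) and Lemma 3.3. The induction in that lemma gives $\sigma(1+|t_k|)\le\sigma(1+T)\le\frac12$ before $d_k$ is used. The upper bound then follows from Lemma 3.2.

In Theorem 4.1, every direction follows an exact step or has $t_k=0$, so the iterates are unchanged. In Theorem 4.2, the errors are at most $s$ in size and $st_k=o(1)$. The parameter $\rho$ enters that proof only through
$$|t_k-\rho|=O(1+|t_k|),\qquad\tau_k=(1+o(1))t_k,$$
and through $\tau_k=(1+O(s))t_k$ when $t_k\le2$. All three remain true for $\rho_k$. ∎

The two-term FR method [12, Algorithm 4.5], with $\rho\in[0,1]$, has the direction
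$$d_k=-\big(1+(1-\rho)w_{k-1}g_k^Td_{k-1}\big)g_k+\frac{\|g_k\|^2}{\|g_{k-1}\|^2}d_{k-1}. \tag{5.1}$$
For $\rho=1$ it is the standard FR method. It tolerates much larger errors.

**Theorem 5.2.** *Let Assumption A hold with $\sigma\le c/(\Lambda\sqrt\kappa)$. Then the method (5.1) reaches $F_k\le\varepsilon F_0$ in at most $C\Lambda\sqrt\kappa$ iterations.*

**Proof.** We may assume $\sigma\le\frac1{10}$. The numbers $b_k=-w_kg_k^Td_k$ satisfy $b_0=1$ and $b_k=1+\rho\ell_{k-1}b_{k-1}$, so $|b_k-1|\le2\sigma$. Normalizing (5.1) gives (2.3) with $\tau_k=b_{k-1}/b_k$. Hence $|\tau_k-1|\le5\sigma$.

To apply Lemma 3.2, we need a lower bound for $h_k$. Put
$$Y_k=\|g_k\|^2\|p_k\|_A^2,\qquad V_k=-g_k^TAp_k,\qquad Q_k=Y_k-V_k.$$
Then $Q_0=0$ and $|V_k|\le\sqrt{\kappa Y_k}$, so $Y_k\le2|Q_k|+\kappa$. Write $\tau=\tau_k$, $\ell=\ell_{k-1}$ and $V'=-g_k^TAp_{k-1}$. We have
$$\|g_k\|^2-\|g_{k-1}\|^2=-h_{k-1}(V_{k-1}+V'),$$
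$$\|p_k\|_A^2-\tau^2\|p_{k-1}\|_A^2=(1-\tau\ell)w_k(V_k+\tau V').$$
Together these give
$$Y_k=\tau^2\big[Y_{k-1}-(1-\ell)(V_{k-1}+V')\big]+(1-\tau\ell)(V_k+\tau V').$$
Both $V_{k-1}-V'=h_{k-1}\|Ap_{k-1}\|^2$ and $V_k-\tau V'=(1-\tau\ell)w_k\|g_k\|_A^2$ lie in $[0,2\kappa]$. Thus $V_{k-1}$, $V'$ and $V_k$ are all $O(\kappa+Y_{k-1})$. Since $\tau=1+O(\sigma)$, we obtain
$$|Q_k-Q_{k-1}|\le C\sigma(\kappa+|Q_{k-1}|).$$
For $k\le1/\sigma$, it follows that $Y_k\le C\kappa$, and then $\|g_k\|^2\le C\kappa h_k$ by (2.2).

Let $N\le1/\sigma$ be such that $F_k>\varepsilon F_0$ for all $k<N$. Lemma 3.2 applies with $\Gamma\le6$ and gives $N\le C\Lambda\sqrt\kappa$. If $c$ is small, this bound is less than $\lfloor1/\sigma\rfloor$, and the theorem follows. ∎

## 6 Conclusions

For a fixed error reduction on strongly convex quadratics, the convergence theorem for the two-term HS method can be improved to the order $\sqrt\kappa$ precisely when $\sigma=O(1/\kappa)$. The smallest order of $\sigma$ at which the method can be as slow as steepest descent is $\ln\kappa/\kappa$. No choice of $\rho\in[0,1]$ changes either order. In the range $\ln\kappa/\kappa\ll\sigma\ll\kappa^{-1/2}$, the two-term HS method needs order $\kappa$ iterations in the worst case, while the two-term FR method needs only $O(\sqrt\kappa)$.

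The examples select particular steps allowed by the strong Wolfe conditions, and make no claim about a specific line search code. We have not determined the best dependence on $\varepsilon$. Nor have we found the exact order of $N$ between the two thresholds, where for fixed $\varepsilon$ our bounds place $N/\sqrt\kappa$ between the orders $\sqrt{\sigma\kappa}$ and $e^{O(\sigma\kappa)}$.
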